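\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sos}{\preceq_{\mathrm{sos}}}
\newcommand{\tS}{\tilde\Sigma}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\tO}{\tilde O}
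\newcommand{\sr}{\mathrm{r}(\Sigma)}
\newcommand{\e}{\varepsilon}

\title{Heavy-Tailed Statistics by Deleting Few Samples:\\ Covariance Estimation and Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni showed that the covariance of a certifiably hypercontractive vector in $\R^d$ can be estimated from $n$ samples in polynomial time, with spectral error $\tO(d^{3/4}/\sqrt n)$ and failure probability $2^{-d}$. Their proof runs gradient descent on a degree-$8$ sum-of-squares relaxation of the median of means. We give:
\begin{itemize}
\item a short proof of their theorem, for every covariance and every confidence level. The estimator is a weighted empirical covariance, with weights from one semidefinite program. The proof also gives the $\tO(d^{3/4}/\sqrt n)$ bound without certifiability, and a better bound under the original hypotheses.
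\item a short derivation of their regression theorem from the same tool, in the stronger form due to Pensia, Jog and Loh.
\end{itemize}
The tool is a matrix Chernoff bound that reaches failure probability $2e^{-k}$ by discarding $3k$ summands. It follows in half a page from the Golden--Thompson inequality and Markov's inequality.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Empirical averages of heavy-tailed data have wide confidence intervals, because a few large samples can move them a long way. Better estimators exist for many problems. In high dimensions, however, they are usually defined by a condition on every direction in $\R^d$, and it is unclear how to compute them.

For covariance estimation and linear regression, Cherapanamjeri, Hopkins, Kathuria, Raghavendra and Tripuraneni \cite{CHKRT} recovered a polynomial part of the advantage of these estimators in polynomial time. Their regression theorem has since been strengthened by simpler means \cite{PJL}. For their covariance theorem we know of no proof besides the original one, most of which is spent on certifying and then finding a high-dimensional median. This leads to our question:
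\begin{quote}
\emph{Can the same guarantees be obtained by discarding a few samples and averaging the others?}
\end{quote}
We show that they can.

\subsection{Results}

\paragraph{Assumptions on the distribution}
In \cite{CHKRT} a mean-zero vector $X$ is called \emph{nice} if there are sum-of-squares (SoS) proofs that its $4$th and $8$th moments are controlled by its $2$nd moments in every direction. We need only the $4$th-moment half of this assumption. In the informal statements below, the covariance $\Sigma$ of $X$ has $\norm\Sigma_2\le O(1)$.

\subsubsection{Covariance Estimation}

At confidence $1-2^{-d}$, error $\tO(\sqrt{d/n})$ is achievable when running time is ignored \cite{MZ,AZ,OR}. Before \cite{CHKRT}, efficient estimators had error about $d/\sqrt n$ \cite{MW}. Our main contribution is a new proof of the following theorem.

\begin{theorem}[\cite{CHKRT}, informal -- see Theorem~\ref{thm:cov}]\label{thm:intro}
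Given $n$ i.i.d.\ samples of a nice vector in $\R^d$, one can compute in polynomial time a matrix $\hS$ with
\[
\norm{\hS-\Sigma}_2\le\tO\Big(\frac{d^{3/4}}{\sqrt n}\Big)\quad\text{with probability at least }1-2^{-d}.
\]
\end{theorem}

Theorem~\ref{thm:cov} recovers the guarantees of the formal version, \cite[Theorem 4.1]{CHKRT}, including the dependence on the effective rank and the confidence level and the running time linear in $n$. It uses the same truncation parameter, and it lowers the factor $(\log d)^{3/2}$ in the error to $\log d$.

Two extensions follow by changing one parameter in the proof (Section~\ref{sec:ext}). With an inequality of Hopkins and Tiegel \cite{HT}, Theorem~\ref{thm:intro} holds for all $(2,4)$-hypercontractive vectors, certifiable or not. For nice vectors the error can be lowered to $\tO(\sqrt{d/n}+d^{9/8}/n^{3/4})$, which is optimal up to logarithms once $n\ge d^{5/2}$.

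\subsubsection{Linear Regression}

Here the samples are pairs $(X_i,\ip{f^*,X_i}+\e_i)$, where $\E XX^\top=\Id$ and the noise is independent of $X$, centered, and of variance $1$.

\begin{theorem}[\cite{CHKRT,PJL}, informal -- see Theorem~\ref{thm:reg}]
If $X$ is $(2,4)$-hypercontractive and $n\gg d\log d$, one can compute in polynomial time a vector $\hat f$ with $\norm{\hat f-f^*}^2\le O(d/n)$ with probability at least $1-2^{-d}$.
\end{theorem}

This was proved in \cite{CHKRT} for nice $X$ and $n\ge d^{3/2}(\log d)^{O(1)}$. The form above, and the method of running Huber regression on filtered covariates, are due to Pensia, Jog and Loh \cite{PJL}. They import a filtering algorithm and a stability theorem from robust mean estimation. Our contribution here is only to replace both by one application of our matrix inequality. We do not revisit the results of \cite{CHKRT} on general norms or on low-degree tests.

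\subsection{Techniques}

Let the target failure probability be $2^{-\Omega(k)}$, and let $x_1,\dots,x_n$ be the samples after very long ones have been replaced by $0$.

\paragraph{The original route}
The proof in \cite{CHKRT} forms empirical covariances in $\Theta(k)$ buckets. A degree-$8$ relaxation, with a Boolean variable for each bucket, tests whether a candidate matrix is their median. Its expected value is controlled by a second truncation, an SoS Bernstein inequality and an $8$th-moment variance computation. Its tail is controlled by bounded differences. Pseudodistributions are then rounded to distance and gradient estimates, which drive a descent method. From this we keep the initial truncation and the idea of preconditioning a random matrix before bounding its norm.

\paragraph{Weights in place of medians}
We choose weights $w_i\in[0,1]$ that remove total mass at most $3k$ and minimize the best SoS upper bound on $\sum_iw_i\ip{x_i,u}^4$ over unit $u$. This polynomial is linear in $w$ and does not involve a candidate covariance. So the choice is a single semidefinite program, and no descent is needed. By Cauchy--Schwarz, any two such weightings with small $4$th moments have nearly the same $2$nd moments. It therefore suffices to show that \emph{some} weighting has both a small certified $4$th moment and the correct $2$nd moment.

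\paragraph{Confidence from deletions}
The usual proof of a matrix Chernoff bound follows the potential $\log\Tr\exp$ of the partial sums. We follow the same potential, but skip any summand whose effect on it would be large. The number of skipped summands and the growth of the potential are then both governed by scalar Chernoff bounds. One application, to a block-diagonal matrix, handles the $2$nd and $4$th moments together. The skipping rule depends on the unknown distribution, which is harmless because it appears only in the analysis.

\subsection{Related Work}

\paragraph{Robust Statistics}
Comparing two large subsamples through their higher moments is a basic argument in robust estimation \cite{KSS,HL,SCV}. For robust covariance estimation in spectral norm, see also the filter of \cite{Nov}, the resilience certificates of \cite{DHPT}, and the estimator of \cite{DHK} for low contamination rates.

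\paragraph{Stability and Heavy Tails}
The work closest to ours in strategy is that of Diakonikolas, Kane and Pensia \cite{DKP}. They obtain sub-Gaussian rates for mean estimation by showing that a heavy-tailed sample contains a large stable subset with very high probability. Their existence proof uses minimax duality and concentration of empirical processes. Lemma~\ref{lem:main} is a statement of the same kind for covariances, proved by a greedy construction. Trimming also underlies the inefficient estimator of \cite{OR}.

\paragraph{Matrix Concentration}
The use of Golden--Thompson for matrix Chernoff bounds is due to Ahlswede and Winter \cite{AW}, and a compensating term inside the exponential appears in Oliveira's work \cite{Oli}. Our potential calculation is a variant of the regret analysis of matrix multiplicative weights \cite{AK}, which \cite{HLZ} used to simplify algorithms for heavy-tailed mean estimation. Srivastava and Vershynin \cite{SV} also feed heavy-tailed samples to a spectral potential one at a time. Improving a tail bound by deleting a few terms is a known device in probabilistic combinatorics \cite{JR}.

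\section{Preliminaries}

For matrices, $\norm\cdot_2$ and $\norm\cdot_F$ are the spectral and Frobenius norms, $\ip{A,B}=\Tr AB^\top$, and $\preceq$ is the positive semidefinite (PSD) order. The effective rank of $\Sigma\neq0$ is $\sr=\Tr\Sigma/\norm\Sigma_2\le d$. Logarithms are natural.

\subsection{SoS Basics}

For forms $p,q$ in $u\in\R^d$, write $p\sos q$ if $q-p$ is a sum of squares. For quartic forms this means that $q-p=\ip{u\otimes u,\,G\,(u\otimes u)}$ for some $G\succeq0$, which is a semidefinite constraint on the coefficients. A product of two PSD quadratic forms is a sum of squares. We will not need pseudodistributions.

\subsection{Hypercontractive Distributions}

\begin{definition}
A mean-zero vector $X$ with covariance $\Sigma$ is \emph{$L$-hypercontractive} if $\E\ip{X,u}^4\le L\ip{u,\Sigma u}^2$ for all $u$. It is \emph{certifiably} $L$-hypercontractive if this holds with $\sos$ in place of $\le$.
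\end{definition}

The $O(1)$-nice vectors of \cite[Definition 2.2]{CHKRT} are certifiably $O(1)$-hypercontractive by definition.

\begin{fact}\label{fact:mom}
If $X$ is $L$-hypercontractive and $A\succeq0$, then $\E\ip{X,AX}XX^\top\preceq L\ip{A,\Sigma}\,\Sigma$.
\end{fact}
\begin{proof}
By linearity we may take $A=aa^\top$. Cauchy--Schwarz gives $\E\ip{X,a}^2\ip{X,u}^2\le L\ip{a,\Sigma a}\ip{u,\Sigma u}$ for every $u$.
\end{proof}

\subsection{Matrix Exponentials}

For symmetric $A$, let $\Phi(A)=\log\Tr e^A$ and $\rho(A)=e^A/\Tr e^A$. Then $\lambda_{\max}(A)\le\Phi(A)$, and $\rho(A)$ is PSD with trace $1$. For all symmetric $A$ and $H$,
\begin{equation}\label{eq:phi}
\ip{\rho(A),H}\ \le\ \Phi(A+H)-\Phi(A)\ \le\ \ip{\rho(A),e^H-\Id}.
\end{equation}
The left inequality holds because $\Phi$ is convex with gradient $\rho$. The right one is the Golden--Thompson inequality $\Tr e^{A+H}\le\Tr e^Ae^H$ followed by $\log t\le t-1$. See \cite{Car} for both facts.

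If $H$ is symmetric of rank at most one and $\norm H_2\le1$, then inspecting its one eigenvalue shows that
\begin{equation}\label{eq:rankone}
e^H-\Id=cH\ \text{ for some }c\in[0,2],\qquad\text{and}\qquad e^H-\Id\preceq H+H^2.
\end{equation}

\section{Good Subsamples of Certifiable Distributions}\label{sec:sub}

This section shows that, with high probability, all but $3k$ of the samples have the correct $2$nd moments and certifiably small $4$th moments.

\paragraph{Setup and truncation}
Let $X$ be $L$-hypercontractive with covariance $\Sigma$, and let $\kappa$ be any number with
\begin{equation}\label{eq:kappa}
\E\ip{X,u}^4\sos\kappa\norm u^4.
\end{equation}
In the certifiable case we may take $\kappa=L\norm\Sigma_2^2$, because $\norm\Sigma_2^2\norm u^4-\ip{u,\Sigma u}^2$ is a product of two PSD quadratic forms. Put $\nu=L\norm\Sigma_2\Tr\Sigma$. Fact~\ref{fact:mom} gives
\begin{equation}\label{eq:nu}
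\E\norm X^2XX^\top\preceq\nu\,\Id.
\end{equation}
Fix $\alpha>0$ and $k\ge1$. Let $x=X\cdot\Ind\{\norm X\le\alpha\}$ and $\tS=\E xx^\top$, and let $x_1,\dots,x_n$ be i.i.d.\ copies of $x$. Finally, set
\[
\ell=\log(d^2+2d)>1,\qquad \Delta=2\sqrt{nk\kappa}+\sqrt{n\nu\ell}+\ell\alpha^2,\qquad B=16n\kappa+4\ell\alpha^4.
\]

\begin{lemma}[Good subsample]\label{lem:main}
With probability at least $1-2e^{-k}$ there is $S\subseteq[n]$ with $|S|\ge n-3k$ such that
\[
\Big\lVert\sum_{i\in S}x_ix_i^\top-n\tS\Big\rVert_2\le4\Delta
\qquad\text{and}\qquad
\sum_{i\in S}\ip{x_i,u}^4\sos B\norm u^4.
\]
Moreover, $S$ contains every $i$ with $\norm{x_i}^2\le\alpha^2/(2k)$.
\end{lemma}

The last sentence is needed only for the running time. We derive the lemma from a general inequality, stated in terms of the Huber function
\[
h(t)=\begin{cases}t^2&\text{if }|t|\le1,\\ 2|t|-1&\text{if }|t|>1.\end{cases}
\]
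This function is convex, and $h(t)\le\min(t^2,2|t|)$. So the hypothesis below can be checked with either a second moment or a first moment.

\begin{theorem}[Matrix Chernoff with deletions]\label{thm:del}
Let $H,H_1,\dots,H_n$ be i.i.d.\ bounded symmetric $D\times D$ random matrices, and put $F=e^H-\Id$ and $F_i=e^{H_i}-\Id$. Let $k,\ell>0$ with $\ell\ge\log D$. Suppose that
\begin{equation}\label{eq:hyp}
\E h\Big(\frac k\ell\ip{z,Fz}\Big)\le\frac kn\qquad\text{for every unit vector }z.
\end{equation}
Then with probability at least $1-2e^{-k}$ there is $S\subseteq[n]$ with $|S|\ge n-3k$ such that
\[
\sum_{i\in S}H_i\preceq n\E F+3\ell\,\Id.
\]
Moreover, $S$ contains every $i$ with $\norm{F_i}_2\le\ell/k$.
\end{theorem}

\subsection{Proof of Lemma~\ref{lem:main}}

\begin{proof}
Precondition $x\otimes x$ by setting
\[
P=4n\E(x\otimes x)(x\otimes x)^\top+\ell\alpha^4\,\Id,\qquad y=P^{-1/2}(x\otimes x).
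\]
Then $\E yy^\top\preceq\Id/(4n)$ and $\ell\norm y^2\le\norm x^4/\alpha^4$. We apply Theorem~\ref{thm:del}, with $D=d^2+2d$, to the block-diagonal matrix
\[
H=\ell\cdot\diag\Big(\frac{xx^\top}\Delta,\ -\frac{xx^\top}\Delta,\ yy^\top\Big).
\]
Each block has rank at most one and norm at most $\norm x^2/\alpha^2\le1$, so \eqref{eq:rankone} applies to each block.

Since $F$ is block-diagonal and $h$ is convex, it suffices to check \eqref{eq:hyp} for unit $z$ supported on one block. By \eqref{eq:rankone}, the left side of \eqref{eq:hyp} is then at most
\begin{align*}
\frac{4k^2}{\Delta^2}\E\ip{x,z}^4\le\frac{4k^2\kappa}{\Delta^2}&\le\frac kn&&\text{on the first two blocks, using }h(t)\le t^2,\\
4k\E\ip{y,z}^2&\le\frac kn&&\text{on the third block, using }h(t)\le2|t|.
\end{align*}

Let $S$ be the set given by the theorem. We read its conclusion one block at a time. On the first two blocks, $F\preceq H+H^2$ and \eqref{eq:nu} give
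\[
\pm\frac\ell\Delta\Big(\sum_{i\in S}x_ix_i^\top-n\tS\Big)\preceq\Big(\frac{n\nu\ell^2}{\Delta^2}+3\ell\Big)\Id\preceq4\ell\,\Id.
\]
This is the first claim. On the third block $F\preceq2H$, so $\ell\sum_{i\in S}y_iy_i^\top\preceq(\ell/2+3\ell)\Id$. Hence $\sum_{i\in S}(x_i\otimes x_i)(x_i\otimes x_i)^\top\preceq4P$. Evaluating both quadratic forms at $u\otimes u$ gives
\[
\sum_{i\in S}\ip{x_i,u}^4\sos16n\E\ip{x,u}^4+4\ell\alpha^4\norm u^4\sos B\norm u^4.
\]
The last step uses \eqref{eq:kappa} and $\E\ip{x,u}^4\sos\E\ip{X,u}^4$, where the difference is an average of squares.

Finally, if $\norm{x_i}^2\le\alpha^2/(2k)$ then $\norm{F_i}_2\le2\norm{H_i}_2\le1/k\le\ell/k$, so $i\in S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:del}}

\begin{proof}
Let $M=\E F$ and $G_0=0$. For $i=1,\dots,n$ define in turn
\[
A_i=G_{i-1}-M,\qquad t_i=\frac k\ell\ip{\rho(A_i),F_i},\qquad b_i=\Ind\{|t_i|\le1\},\qquad G_i=A_i+b_iH_i.
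\]
Take $S=\{i:b_i=1\}$. Then $G_n=\sum_{i\in S}H_i-nM$, and $S$ contains every $i$ with $\norm{F_i}_2\le\ell/k$.

Write $\E_i$ for expectation conditioned on $H_1,\dots,H_{i-1}$. These matrices determine $A_i$. The two halves of \eqref{eq:phi} give
\[
\Phi(G_i)-\Phi(A_i)\le\frac\ell k\,b_it_i,\qquad
\Phi(G_{i-1})-\Phi(A_i)\ge\ip{\rho(A_i),M}=\frac\ell k\E_it_i.
\]
Subtract and sum over $i$. Since $\Phi(G_0)=\log D\le\ell$, we obtain
\begin{equation}\label{eq:pot}
\lambda_{\max}(G_n)\le\Phi(G_n)\le\ell+\frac\ell k\,Z,\qquad\text{where }Z=\sum_{i\le n}(b_it_i-\E_it_i).
\end{equation}

It remains to bound the two scalars $Z$ and $n-|S|$. The matrix $\rho(A_i)$ is a convex combination of matrices $zz^\top$ with $\norm z=1$. So \eqref{eq:hyp} and the convexity of $h$ give $\E_ih(t_i)\le k/n$. Checking the cases $|t_i|\le1$ and $|t_i|>1$ separately shows that
\[
e^{b_it_i}\le1+t_i+h(t_i)\qquad\text{and}\qquad e^{1-b_i}\le1+2h(t_i).
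\]
Therefore $\E_ie^{b_it_i}\le\exp(\E_it_i+k/n)$ and $\E_ie^{1-b_i}\le\exp(2k/n)$. Iterating over $i$ gives $\E e^Z\le e^k$ and $\E e^{n-|S|}\le e^{2k}$. By Markov's inequality, each of the events $Z>2k$ and $n-|S|>3k$ has probability at most $e^{-k}$. When neither occurs, \eqref{eq:pot} gives $\lambda_{\max}(G_n)\le3\ell$.
\end{proof}

\section{Covariance Estimation}

We now state and prove the main theorem. Let
\[
W_k=\Big\{w\in[0,1]^n:\ \sum_{i\le n}(1-w_i)\le3k\Big\}.
\]

\begin{theorem}\label{thm:cov}
Let $X$ be certifiably $L$-hypercontractive on $\R^d$ with covariance $\Sigma$. Let $k\ge1$ and $\alpha=\big(L\norm\Sigma_2\Tr\Sigma\cdot n/\sqrt k\big)^{1/4}$. Given $n$ i.i.d.\ samples of $X$, Algorithm~\ref{alg:cov} runs in polynomial time, and with probability at least $1-2e^{-k}$ its output satisfies
\[
\norm{\hS-\Sigma}_2\le C\,\frac{\sqrt L\,\norm\Sigma_2}{\sqrt n}\Big(\log(2d)\,k^{1/4}\,\sr^{1/2}+\sqrt k\Big),
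\]
where $C$ is a universal constant. With failure probability $3e^{-k}$, the same error can be achieved in $O(nd^4)+\tO((d+k)^{14})$ arithmetic operations.
\end{theorem}

Replacing $k$ by $k+2$ brings either failure probability below $e^{-k}$ and changes only the constants. For comparison, the running time stated in \cite{CHKRT} is $\tO((d+k)^{17}n)$.

\begin{algorithm}[H]
\caption{Reweighted Covariance}\label{alg:cov}
\begin{algorithmic}[1]
\State \textbf{Input:} samples $X_1,\dots,X_n$, parameters $k$ and $\alpha$
\State $x_i\gets X_i\cdot\Ind\{\norm{X_i}\le\alpha\}$ for each $i$
\State Find a feasible $(w,\beta)$ whose value is within $\alpha^4$ of the optimum of the semidefinite program
\[
\min\ \beta\quad\text{such that}\quad w\in W_k,\qquad\sum_{i\le n}w_i\ip{x_i,u}^4\sos\beta\norm u^4
\]
\State \textbf{Return:} $\hS=\frac1n\sum_{i\le n}w_ix_ix_i^\top$
\end{algorithmic}
\end{algorithm}

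\subsection{Proof of Theorem~\ref{thm:cov}}

We keep the notation of Section~\ref{sec:sub}. The following lemma holds for every $\alpha>0$ and every $\kappa$ satisfying \eqref{eq:kappa}.

\begin{lemma}\label{lem:err}
Whenever the set $S$ of Lemma~\ref{lem:main} exists,
\[
\norm{\hS-\tS}_2\le\frac{4\Delta+\sqrt{18kB}}n\le O\Big(\sqrt{\frac{\kappa k}n}+\sqrt{\frac{\nu\ell}n}+\frac{\ell\alpha^2\sqrt k}n\Big).
\]
\end{lemma}
\begin{proof}
Let $b\in W_k$ be the indicator vector of $S$. The pair $(b,B)$ is feasible, so the algorithm's solution has $\beta\le B+\alpha^4\le2B$. Note that $|w_i-b_i|$ is at most both $(1-w_i)+(1-b_i)$ and $w_i+b_i$. For every unit $u$, Cauchy--Schwarz therefore gives
\[
\Big(\sum_i(w_i-b_i)\ip{x_i,u}^2\Big)^2\le\sum_i|w_i-b_i|\cdot\sum_i|w_i-b_i|\ip{x_i,u}^4\le6k\cdot3B.
\]
So $n\hS$ is within $\sqrt{18kB}$ of $\sum_{i\in S}x_ix_i^\top$, which is within $4\Delta$ of $n\tS$. For the second inequality, substitute $\Delta$ and $B$ and use $k,\ell\ge1$.
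\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
By \eqref{eq:nu}, the truncation bias satisfies
\[
0\preceq\Sigma-\tS=\E XX^\top\Ind\{\norm X>\alpha\}\preceq\frac\nu{\alpha^2}\,\Id.
\]
Since $\alpha^4=\nu n/\sqrt k$, both $\nu/\alpha^2$ and $\alpha^2\sqrt k/n$ equal $k^{1/4}\sqrt{\nu/n}$. By Lemmas~\ref{lem:main} and~\ref{lem:err}, with probability at least $1-2e^{-k}$,
\begin{equation}\label{eq:final}
\norm{\hS-\Sigma}_2\le O\Big(\ell\,k^{1/4}\sqrt{\frac\nu n}+\sqrt{\frac{\kappa k}n}\Big).
\end{equation}
Substituting $\nu=L\norm\Sigma_2^2\,\sr$ and $\kappa=L\norm\Sigma_2^2$ proves the error bound.

\emph{Running time.} The program has $n$ weights and one $d^2\times d^2$ PSD constraint. After rescaling to $\alpha=1$, its optimum lies in $[0,n]$ and we need additive accuracy $1$. This takes polynomial time.

For the faster variant, call $i$ \emph{long} if $\norm{x_i}^2>\alpha^2/(2k)$, and fix $w_i=1$ for all other $i$. By the last sentence of Lemma~\ref{lem:main}, $(b,B)$ stays feasible, so the error analysis is unchanged. Fact~\ref{fact:mom} gives $\E\norm X^4\le L(\Tr\Sigma)^2$, so the number $N$ of long indices has
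\[
\E N\le4k^2nL(\Tr\Sigma)^2/\alpha^4\le4dk^{5/2}.
\]
As $N$ is binomial, $\E e^N\le e^{2\E N}$. Thus $N\le9dk^{5/2}$ except with probability $e^{-k}$, and we abort if this fails. Forming the program takes $O(nd^4)$ operations. It now has $O((d+k)^4)$ scalar variables, one $d^2\times d^2$ block and $O(N+1)$ linear inequalities. A standard interior-point method \cite[Chapter 6]{BN} solves it in $\tO((d+k)^2)$ iterations of $O((d+k)^{12})$ operations each.
\end{proof}

\begin{remark}[A certificate for $8$th moments only]
The informal definition of niceness in \cite{CHKRT} mentions only $\E\ip{X,u}^8\sos L^2\ip{u,\Sigma u}^4$. This also suffices. It implies $L$-hypercontractivity, and with $\kappa=L\norm\Sigma_2^2$ it gives
\[
2\kappa\norm u^4\E\ip{X,u}^4\sos\kappa^2\norm u^8+\E\ip{X,u}^8\sos2\kappa^2\norm u^8.
\]
This is \eqref{eq:kappa} multiplied by $\norm u^4$. Multiply the SoS inequalities in Lemma~\ref{lem:main} and Algorithm~\ref{alg:cov} by $\norm u^4$ as well. The error analysis is the same, and the running time is still polynomial.
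\end{remark}

\subsection{Two Extensions}\label{sec:ext}

A different choice of $\kappa$ removes the certifiability assumption, at no cost when $k\le\sr$.

\begin{corollary}
If $X$ is only $L$-hypercontractive, Theorem~\ref{thm:cov} holds with the term $\sqrt k$ in the error bound replaced by $\sr^{1/4}\sqrt k$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:HT} we may take $\kappa=L\norm\Sigma_2\norm\Sigma_F\le L\norm\Sigma_2^2\,\sr^{1/2}$ in \eqref{eq:final}.
\end{proof}

A different choice of $\alpha$ exploits the $8$th moments of a nice vector.

\begin{corollary}
Let $X$ be certifiably $O(1)$-hypercontractive, with $\E\ip{X,u}^8\le O(\ip{u,\Sigma u}^4)$ for all $u$. Run Algorithm~\ref{alg:cov} with $\alpha^8=\norm\Sigma_2(\Tr\Sigma)^3n/\sqrt k$. With probability at least $1-2e^{-k}$,
\[
\norm{\hS-\Sigma}_2\le O(\log 2d)\cdot\norm\Sigma_2\bigg(\sqrt{\frac{\sr+k}n}+\Big(\frac{\sr\sqrt k}n\Big)^{3/4}\bigg).
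\]
\end{corollary}
\begin{proof}
Expanding $\norm X^6$ in coordinates and applying H\"older's inequality to each term gives $\E\norm X^6\ip{X,u}^2\le O(\norm\Sigma_2(\Tr\Sigma)^3)$ for unit $u$. Hence $\norm{\Sigma-\tS}_2\le O(\norm\Sigma_2(\Tr\Sigma)^3/\alpha^6)$. Both $\norm\Sigma_2(\Tr\Sigma)^3/\alpha^6$ and $\alpha^2\sqrt k/n$ equal $\norm\Sigma_2(\sr\sqrt k/n)^{3/4}$. Now apply Lemmas~\ref{lem:main} and~\ref{lem:err}.
\end{proof}

This does not contradict the block-mixture conjecture of \cite{CHKRT}. That conjecture is an obstacle to recognizing a median of bucket covariances, which Algorithm~\ref{alg:cov} never attempts.

\section{Regression}

\begin{theorem}[\cite{CHKRT,PJL}]\label{thm:reg}
For each $L\ge1$ there are a constant $C_L$ and a polynomial-time algorithm with the following property. Let $X$ be $L$-hypercontractive with covariance $\Id$. Let $\e$ be independent of $X$, with $\E\e=0$ and $\E\e^2=1$, and let $Y=\ip{f^*,X}+\e$. Given $k\ge1$ and $n\ge C_L(d\log(2d)+k)$ i.i.d.\ copies of $(X,Y)$, the algorithm returns $\hat f$ such that, with probability at least $1-4e^{-k}$,
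\[
\norm{\hat f-f^*}^2\le C_L\,\frac{d+k}n.
\]
\end{theorem}

Taking $k=\log(4/\delta)$ for $\delta\le1/2$ gives \cite[Theorem 5.1]{CHKRT}, whose hypotheses on $X$ and $n$ are stronger.

\paragraph{Setup and algorithm}
Constants in this section may depend on $L$. Pair up the samples and replace each pair by its difference divided by $\sqrt2$. This halves $n$, replaces $L$ by $(L+3)/2$, and preserves the other hypotheses. So we may assume that $\e$ is symmetric.

Let $p=1/(10L)$ and $\alpha^2=d/p$, and put $x_i=X_i\cdot\Ind\{\norm{X_i}\le\alpha\}$. Let $\phi(t)=\frac92h(t/3)$, whose derivative is $\psi(t)=\max(-3,\min(t,3))$. The algorithm has two steps.
\begin{enumerate}
\item Using only the $x_i$, find $w\in W_k$ that minimizes $\norm{\sum_iw_ix_ix_i^\top}_2$ to within $n$.
\item Return a minimizer $\hat f$ of $J(f)=\sum_iw_i\,\phi(\ip{f,x_i}-Y_i)$.
\end{enumerate}
The first step is a semidefinite program. Since $\phi(t)=\min_z\{\frac12(t-z)^2+3|z|\}$, the second is a convex quadratic program, and it attains its minimum because it is bounded below. Both take polynomial time. Terms with $x_i=0$ do not depend on $f$, so
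\[
\nabla J(f)=\sum_iw_i\,\psi(\ip{f-f^*,x_i}-\e_i)\,x_i.
\]

\subsection{Proof of Theorem~\ref{thm:reg}}

We show that the gradient is small at $f^*$ and grows along every ray from $f^*$.

\begin{lemma}\label{lem:grad}
With probability at least $1-3e^{-k}$, we have $\norm{\nabla J(f^*)}\le O(\sqrt{n(d+k)})$.
\end{lemma}

\begin{lemma}\label{lem:curv}
With probability at least $1-e^{-k}$, for all unit $u$ and all $s\ge0$,
\[
\ip{\nabla J(f^*+su)-\nabla J(f^*),\,u}\ge pn\min(s,2)/4.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Write $\hat f=f^*+su$ with $\norm u=1$ and $s\ge0$. Since $\nabla J(\hat f)=0$, the lemmas give $\min(s,2)\le O(\sqrt{(d+k)/n})$. For large enough $C_L$ the right side is less than $2$, so it bounds $s$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:grad} and~\ref{lem:curv}}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
Apply Theorem~\ref{thm:del} with $\ell=\log(2d)$ and $H=\ell xx^\top/\Lambda$, where $\Lambda=4n+\ell\alpha^2=O(n)$. By \eqref{eq:rankone} we have $0\preceq F\preceq2H$, so the left side of \eqref{eq:hyp} is at most $4k/\Lambda\le k/n$. With probability at least $1-2e^{-k}$ we obtain a set $S$ with $|S|\ge n-3k$ and $\sum_{i\in S}x_ix_i^\top\preceq(2n+3\Lambda)\Id$. In that case $\norm{\sum_iw_ix_ix_i^\top}_2=O(n)$.

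Condition on covariates for which this holds. The weights are now fixed, and the $\psi(-\e_i)$ are independent, symmetric and bounded by $3$. By Hoeffding's inequality, for each unit $u$ the probability that $\ip{\nabla J(f^*),u}>t$ is at most $\exp(-\Omega(t^2/n))$. A union bound over a $\frac12$-net of the sphere of size at most $5^d$ gives the claim, with additional failure probability $e^{-k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Call $i$ \emph{good for $u$} if $|\e_i|\le2$ and $|\ip{x_i,u}|\ge\frac12$. By the inequalities of Chebyshev, Paley--Zygmund and Markov, for fixed unit $u$ this has probability at least $\frac34\cdot\frac9{16L}-\frac d{\alpha^2}\ge3p$.

As $u$ varies, these conditions on $(x_i,\e_i)$ define a class of VC dimension $O(d)$, since each set is a union of two halfspaces intersected with a fixed slab. By Fact~\ref{fact:vc}, with probability at least $1-e^{-k}$ every $u$ has at least $2pn$ good indices. Their total weight is at least $2pn-3k\ge pn$.

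With $a_i=\ip{x_i,u}$, the quantity to be bounded is $\sum_iw_i\big(\psi(sa_i-\e_i)-\psi(-\e_i)\big)a_i$. Every term is nonnegative because $\psi$ is nondecreasing. For good $i$, the function $\psi$ has slope $1$ within distance $1$ of $-\e_i$. So the $i$th term is at least $w_i\min(s|a_i|,1)|a_i|\ge w_i\min(s,2)/4$.
\end{proof}

\appendix
\section{Auxiliary Probability and Moment Results}

Neither result below is used in the proof of Theorem~\ref{thm:cov}.

\begin{fact}[VC inequality, see {\cite[Chapters 3 and 4]{DL}}]\label{fact:vc}
Consider a class of sets of VC dimension $V$ and $n$ i.i.d.\ samples. With probability at least $1-e^{-k}$, every set in the class has empirical frequency within $C\sqrt{(V+k)/n}$ of its probability, where $C$ is universal.
\end{fact}

The next lemma is the case $q=4$ of \cite[Theorem 1.3]{HT}, in a form that depends on $\Sigma$ rather than on $d$. The argument is theirs.

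\begin{lemma}\label{lem:HT}
Every $L$-hypercontractive $X$ satisfies \eqref{eq:kappa} with $\kappa=L\norm\Sigma_2\norm\Sigma_F$.
\end{lemma}
\begin{proof}
For $a\in\R^d$ let $M(a)=\E\ip{X,a}^2XX^\top$, and let $X'$ be an independent copy of $X$. Apply Fact~\ref{fact:mom} first with $A=X'X'^\top$ and then with $A=\Sigma$:
\begin{align*}
\norm{M(u)}_F^2=\E\ip{X',u}^2\ip{u,M(X')u}
&\sos L\ip{u,\Sigma u}\E\ip{X',u}^2\ip{X',\Sigma X'}\\
&\sos L^2\norm\Sigma_F^2\ip{u,\Sigma u}^2\sos\kappa^2\norm u^4.
\end{align*}
In each step the difference is an average of products of two PSD quadratic forms. Since $\norm{M(u)-\kappa uu^\top}_F^2$ is a sum of squares,
\[
2\kappa\E\ip{X,u}^4=2\kappa\ip{M(u),uu^\top}\sos\norm{M(u)}_F^2+\kappa^2\norm u^4\sos2\kappa^2\norm u^4.\qedhere
\]
\end{proof}

\end{document}
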